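# On the Radius of Stability of the MPCC Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the data of a mathematical program with $k$ complementarity constraints in $n\ge k$ variables (MPCC) can be perturbed before the feasible set changes its topology. The answer is given by a pointwise margin in the Mangasarian-Fromovitz Condition (MFC). Suppose that MFC holds on the feasible set and that a $C^1$-perturbation nowhere exceeds a fraction $\theta<1$ of the margin. Then the two feasible sets correspond under an ambient homeomorphism whose displacement exceeds $-\log(1-\theta)$ by arbitrarily little. This holds in every complete Riemannian metric, and both bounds are optimal. If $n>k$, or if the feasible set is finite, the infimum of the margin is the exact radius of topological stability.

Suitable metrics extend the theory to points at which MFC fails. For real analytic data, without any constraint qualification, the feasible set is locally stable under small perturbations that vanish to a certain finite order at these points. For $C^r$-data we characterize when the Taylor polynomial of degree $r$ determines the local topology.

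**Keywords**: Complementarity constraints, topological stability, radius theorem, Mangasarian-Fromovitz Condition, sufficiency of jets.

## 1 Introduction

Let $\Omega\subset\mathbb R^n$ be open and nonempty, let $1\le k\le n$, and let $F\in C^1(\Omega,\mathbb R^{2k})$ have the components $F_{j,i}$, $j=1,2$, $i=1,\dots,k$. This article concerns the feasible set of the problem
$$\text{MPCC:}\quad \min f(x)\ \text{ s.t. }\ x\in M[F]:=\{x\in\Omega\mid F(x)\in K\},$$
where
$$K:=\{y\in\mathbb R^{2k}\mid \min\{y_{1,i},y_{2,i}\}=0,\ i=1,\dots,k\}.$$
For $y\in K$, the multipliers of C-stationarity form the cone
$$N(y):=\{\lambda\in\mathbb R^{2k}\mid \lambda_{j,i}y_{j,i}=0,\ \lambda_{1,i}\lambda_{2,i}\ge0\ \text{ for all } j,i\}.$$

**Definition 1.1 (Local stability and MFC, cf. [11])** The set $M[F]$ is *locally stable* at $\bar x\in M[F]$ if $\bar x$ has a neighborhood $V$ such that $M[F+H]\cap V$ is homeomorphic to $M[F]\cap V$ for all $H\in C^1$ with $H$ and $DH$ uniformly small enough. *MFC* holds at $\bar x$ if $\lambda^TDF(\bar x)\ne0$ for all nonzero $\lambda\in N(F(\bar x))$.

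Writing each pair $(\lambda_{1,i},\lambda_{2,i})$ as a multiple of convex weights gives the original form of MFC: any $k$ vectors, one from the convex hull of the active gradients of each pair, are linearly independent. The strong version SMFC requires this to remain true after orthogonal projection onto one fixed $k$-dimensional subspace.

In nonlinear programming, stability is governed by the Mangasarian-Fromovitz Constraint Qualification [7]. For MPCC, the main theorem of Jongen, Rückmann and Shikhman [11, Theorem 3.2] states that SMFC implies local stability. They also show that SMFC and MFC agree if $n=k$, $k=2$ or $n\ge2k$. The case $k=3$ was added in [5].

These results are qualitative. They do not say how large a perturbation may be or how far the feasible points must move, and they do not apply where MFC fails. We treat all three questions by means of one quantity.

Equip $\Omega$ with a Riemannian metric, that is, with a Euclidean norm $\|\cdot\|_x$ on $\mathbb R^n$ depending continuously on $x\in\Omega$. We always assume it to be *complete*: every curve $[0,1)\to\Omega$ of finite length stays in a compact subset of $\Omega$. The basic case is $\Omega=\mathbb R^n$ with the standard norm. We write $\varrho$ for the length distance. For matrices and row vectors, $\|B\|_x:=\max\{\|Bv\|\mid\|v\|_x\le1\}$.

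**Definition 1.2 (MFC margin)** The *margin* of $F$ at $x\in\Omega$ is
$$\Delta_F(x):=\min\Big\{\max\big\{\|F(x)-y\|,\ \|\lambda^TDF(x)\|_x\big\}\ \Big|\ y\in K,\ \lambda\in N(y),\ \|\lambda\|=1\Big\}.$$
The *size* of $H\in C^1(\Omega,\mathbb R^{2k})$ at $x$ is $|H|_x:=\max\{\|H(x)\|,\|DH(x)\|_x\}$.

Our main result is Theorem 3.1. It assumes that MFC holds on $M[F]$ and that $|H|_x\le\theta\Delta_F(x)$ on $\Omega$ for some $\theta<1$. For every $\eta>0$, it provides a homeomorphism $\Theta$ of $\Omega$ with
$$\Theta(M[F])=M[F+H],\qquad \varrho(x,\Theta(x))\le-\log(1-\theta)+\eta\quad\text{for all }x\in\Omega. \tag{1}$$
No constant depending on $n$, $k$ or higher derivatives appears. Neither SMFC nor Assumption A1 of [11] is used.

Section 2 relates the margin to earlier work and gives examples, one of which shows that (1) is sharp. Theorem 3.1 is proved in Section 3. In Section 4 we show that $\inf\Delta_F$ is the exact radius of stability if $n>k$ or $M[F]$ is finite (Theorem 4.1, which also allows weights). Section 5 contains the local results. Theorem 5.1 covers $C^1$-data under MFC and real analytic data without any constraint qualification, and it contains [11, Theorem 3.2] as a special case. Theorem 5.2 deals with Taylor polynomials.

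Throughout, $\|\cdot\|$ is the standard Euclidean or operator norm, and smooth means $C^\infty$. We put $L:=\{y\in\mathbb R^2\mid\min\{y_1,y_2\}=0\}$. A statement holds for *strongly small* $u\in C^1$ if there is a continuous function $\gamma>0$ such that it holds whenever $\|u\|+\|Du\|\le\gamma$ pointwise. Every $C^1$-map becomes smooth after a suitable strongly small change [9, Chapter 2]. Strongly small positive smooth functions are obtained from a partition of unity.

## 2 Related concepts and examples

Let $J$ run through those subsets of $\{1,2\}\times\{1,\dots,k\}$ that contain $(1,i)$ or $(2,i)$ for every $i$. Put
$$K_J:=\{y\ge0\mid y_J=0\},\qquad N_J:=\{\lambda\in N(0)\mid\operatorname{supp}\lambda\subset J\}.$$
Then
$$\{(y,\lambda)\mid y\in K,\ \lambda\in N(y)\}=\bigcup_J K_J\times N_J. \tag{2}$$

**Proposition 2.1 (Margin and MFC)** The function $\Delta_F$ is continuous. Its zeros are exactly the feasible points at which MFC fails. Moreover, $|\Delta_{F+H}(x)-\Delta_F(x)|\le|H|_x$.

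**Proof.** The set (2) is closed. For $x$ in a compact set, the minimization in Definition 1.2 can be restricted to a fixed compact part of it. Hence the minimum is attained and is continuous in $x$, and the description of its zeros follows. The last assertion is the triangle inequality. □

Pointwise distances to degenerate jets are a known device. Lerario and Stecconi [14, Proposition 14, Lemma 19] use them for maps on a disk that are transverse to a stratified set. They show that the infimum is comparable to the distance to the non-transverse maps. They also deduce from Thom's isotopy lemma that smaller perturbations preserve the preimage.

For $K$, transversality to the natural strata is the Linear Independence Constraint Qualification (LICQ), i.e. independence of all active gradients. So their bound is zero as soon as LICQ fails. Under MFC, strata of $M[F]$ may appear and disappear, and Thom's lemma does not apply to them.

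Radius theorems in variational analysis measure the distance to the loss of a regularity property, see [4] for metric regularity and [8] for LICQ. For MPCC, metric regularity does not imply stability [11, Example 2.2]. The control of flows by complete metrics follows Rabier [16]. The inequality in Theorem 5.2 is the MPCC counterpart of Kuo's condition for smooth equations [13]. See [1] for a version of Kuo's condition relative to a closed set, and [18] for its relation to stratifications.

The following examples use the standard norm.

**Example 2.1 (1D, optimality of Theorem 3.1)** Let $F(x)=(e^x-1,\ e^x)$ and $H(x)=(-\theta e^x,\ 0)$ on $\mathbb R$. If $y_2=0$, then $\|F(x)-y\|\ge e^x$. If $y_2>0$, then $\lambda=(\pm1,0)$ and $|\lambda^TDF(x)|=e^x$. Thus $|H|_x=\theta e^x\le\theta\Delta_F(x)$. For $\theta<1$ we have
$$M[F]=\{0\},\qquad M[F+H]=\{-\log(1-\theta)\}.$$
For $\theta=1$ the perturbed set is empty. So neither the restriction $\theta<1$ nor the term $-\log(1-\theta)$ in (1) can be improved. □

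**Example 2.2 (2D, radius $\sqrt2-1$)** Consider the system $\min\{x_1,x_2\}=0$, $\min\{x_1-x_2,\,2x_1-x_2\}=0$ from [11, Example 2.1], and write $F(x)=Ax$. Its only solution is $0$, where MFC holds and LICQ fails. Since $N(y)\subset N(0)$,
$$\inf\Delta_F=\min\{\|\lambda^TA\|\mid\lambda\in N(0),\ \|\lambda\|=1\}>0.$$
A minimizer with support $S$ is a local, hence a global, minimizer of the Rayleigh quotient on $\mathbb R^S$. As any three rows of $A$ are dependent, $|S|\le2$. Comparing these cases gives the value $\sqrt2-1$, attained for the rows $(1,0)$ and $(2,-1)$.

By Theorem 4.1, the perturbed system has exactly one solution in $\mathbb R^2$ whenever $\sup_x|H|_x<\sqrt2-1$. No larger number has this property. □

**Example 2.3 (3D, restricted stability of the four-star)** The set given by $\min\{x_1,x_2\}=0$, $\min\{x_1+x_2-\sqrt2x_3,\ x_1+x_2+\sqrt2x_3\}=0$ consists of four rays and is not locally stable at $0$ [11, Example 2.2]. MFC fails only at the origin. By the affine case of Theorem 5.1, the four-star nevertheless persists near $0$ under every $C^1$-small perturbation with $H(0)=0$. □

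## 3 Sufficiency part

The proof of Theorem 3.1 has two stages. We first show that the corners of $M[F]$ can be rounded off by a homeomorphism with arbitrarily small displacement. We then transport the rounded set by a flow of nearly minimal speed. The Lipschitz constants in the first stage are uncontrolled, but they do not enter the final estimate.

The first stage combines chart-by-chart deformations with an induction over conical local models. This pattern is familiar from Siebenmann [17], but none of his results is needed.

Let $U\subset\mathbb R^m$ be open. A locally Lipschitz map $P:U\to\mathbb R^p$ is a *Lipschitz submersion at $z$* if there is a bi-Lipschitz map $c=(P,P')$ of an open neighborhood of $z$ onto an open subset of $\mathbb R^p\times\mathbb R^{m-p}$. We call $c$ a *chart*. The property is open in $z$ and invariant under bi-Lipschitz changes of variables. We write $\|Q\|_{\rm L}:=\sup\|Q\|+\operatorname{Lip}Q$.

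**Lemma 3.1** Let $T\subset O\subset U$, with $T$ compact and $O$ open. Let $P$ be a Lipschitz submersion at every point of $T$. Then there are $\gamma,C>0$ with the following property. If $Q:\mathbb R^m\to\mathbb R^p$ vanishes outside $T$ and $\|Q\|_{\rm L}\le\gamma$, then there is a homeomorphism $\varphi$ of $\mathbb R^m$, equal to the identity outside a compact subset of $O$, such that
$$P+Q=P\circ\varphi\ \text{ on }U,\qquad \operatorname{Lip}\varphi^{\pm1}\le C,\qquad \sup\|\varphi-\mathrm{id}\|\le C\|Q\|_{\rm L}.$$

**Proof.** Suppose first that $T$ lies in the domain $W\subset O$ of one chart $c$. Extend $q:=(Q\circ c^{-1},0)$ by zero to $\mathbb R^m$. For small $\gamma$ we have $\operatorname{Lip}q\le1/2$, so $\mathrm{id}+q$ is a bi-Lipschitz homeomorphism. It fixes all points outside $c(T)$ and therefore preserves $c(T)$.

Put $\varphi:=c^{-1}\circ(\mathrm{id}+q)\circ c$ on $W$ and $\varphi:=\mathrm{id}$ elsewhere. Then $P\circ\varphi=P+Q$. The estimates hold locally with constants depending only on $c$. They hold globally because $\mathbb R^m$ is convex.

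In general, choose smooth functions $\chi_1,\dots,\chi_\ell$ with sum $1$ on $T$ and $\operatorname{supp}\chi_j\subset\operatorname{int}T_j$, where each $T_j$ is a compact subset of a chart domain in $O$. Starting with $\psi_0=\mathrm{id}$, suppose that $P+\sum_{l<j}\chi_lQ=P\circ\psi_{j-1}$, where $\psi_{j-1}$ satisfies estimates of the asserted form.

For small $\gamma$, the map $(\chi_jQ)\circ\psi_{j-1}^{-1}$ vanishes outside $T_j$, and its norm is at most a fixed multiple of $\|Q\|_{\rm L}$. The first case yields $\varphi_j$ with
$$P+(\chi_jQ)\circ\psi_{j-1}^{-1}=P\circ\varphi_j.$$
Put $\psi_j:=\varphi_j\circ\psi_{j-1}$. Then $\varphi:=\psi_\ell$ has the required properties. □

**Lemma 3.2**

(a) Let $P$ be a Lipschitz submersion at every point of a relatively closed set $A\subset U$, and let $\eta:U\to(0,\infty)$ be continuous. For every strongly small $Q\in C^1(U,\mathbb R^p)$ vanishing outside $A$, there is a locally bi-Lipschitz homeomorphism $\varphi$ of $U$ with $P+Q=P\circ\varphi$ and $\|\varphi(z)-z\|\le\eta(z)$.

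(b) Let $P:\mathbb R^m\to\mathbb R^p$ be positively homogeneous and a Lipschitz submersion at every $z\neq0$. For every positively homogeneous $Q$ with sufficiently small Lipschitz constant, there is a bi-Lipschitz homeomorphism $\varphi$ of $\mathbb R^m$ with $P+Q=P\circ\varphi$.

**Proof.** (a) Take a smooth proper function $\tau:U\to\mathbb R$ and a relatively closed neighborhood $A'$ of $A$ on which $P$ is a Lipschitz submersion. Take a smooth $\chi$ supported in $[-0.6,0.6]$ with $\sum_{j\in\mathbb Z}\chi(\cdot-j)=1$. Put $Q_j:=\chi(\tau-j)Q$ and
$$S_j:=A\cap\{|\tau-j|\le0.6\},\quad T_j:=A'\cap\{|\tau-j|\le0.7\},\quad O_j:=\{|\tau-j|<0.8\}.$$

For even $j$, apply Lemma 3.1 to $Q_j$, $T_j$, $O_j$. These sets $O_j$ are disjoint and locally finite. So the resulting maps combine to a homeomorphism $\varphi'$ with $P\circ\varphi'=P+\sum_{j\text{ even}}Q_j$.

For odd $j$, the compact set $S_j$ lies in $\operatorname{int}T_j$. Hence $\varphi'(S_j)\subset T_j$ if $Q_{j\pm1}$ are small. Apply Lemma 3.1 to $Q_j\circ\varphi'^{-1}$, $T_j$, $O_j$, and combine the resulting maps to $\varphi''$. Then $\varphi:=\varphi''\circ\varphi'$ satisfies $P\circ\varphi=P+Q$.

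The displacement bound holds if the $j$-th map moves points by at most $\frac12\min\{\eta(z)\mid|\tau(z)-j|\le3\}$. Altogether, each $\|Q_j\|_{\rm L}$ is subject to finitely many positive upper bounds. These are met if $Q$ is strongly small.

(b) Use the same construction with $U=A=A'=\mathbb R^m\setminus\{0\}$ and $\tau=\log_2\|z\|$. We have $P(4z)=4P(z)$ and $Q_{j+2}(4z)=4Q_j(z)$. So it suffices to apply Lemma 3.1 for $j=0$ and $j=1$, and to obtain the other maps by conjugating with the dilations $z\mapsto4^lz$. Only finitely many smallness conditions arise.

The maps $\varphi^{\pm1}$ have uniformly bounded local Lipschitz constants, and they change $\|z\|$ by a bounded factor. Thus $\varphi(0):=0$ gives a bi-Lipschitz homeomorphism of $\mathbb R^m$. □

**Lemma 3.3** Let $P(z)=g(z)+\sum_{i=1}^q\|B_iz\|\,c_i$, where $g\in C^1(U,\mathbb R^p)$, the $B_i$ are matrices and $c_i\in\mathbb R^p$. Suppose that all matrices in
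$$\mathcal J(\bar z):=\Big\{Dg(\bar z)+\sum_{i=1}^qc_iw_i^TB_i\ \Big|\ \|w_i\|\le1,\ w_i^TB_i\bar z=\|B_i\bar z\|\Big\}$$
are surjective. Then $P$ is a Lipschitz submersion at $\bar z$.

**Proof.** We use induction on $q$, for all $m$ and $p$ simultaneously. The case $q=0$ is the classical submersion theorem. If $B_i\bar z\ne0$ for some $i$, the $i$-th term is $C^1$ near $\bar z$. It can be included in $g$ without changing $\mathcal J(\bar z)$, and the induction hypothesis applies.

So assume that all $B_i\bar z$ vanish and, after translations, that $\bar z=0$ and $g(0)=0$. Put $A:=Dg(0)$ and
$$P_t(z):=Az+t\sum_{i=1}^q\|B_iz\|\,c_i,\qquad t\in[0,1].$$
We claim that $P_1$ is a Lipschitz submersion at every point.

Let $Z:=\bigcap_i\ker B_i$, and let $\Pi$ be the orthogonal projection of $\mathbb R^p$ onto $(AZ)^\perp$. Decompose $z=z'+z_0+z_1$, where $z'\in Z^\perp$, $z_0\in Z\cap\ker A$, and $z_1$ lies in a fixed complement of $Z\cap\ker A$ in $Z$. Then $P_1(z)=P_1(z')+Az_1$. Hence $z'$, $z_0$ and $u:=(I-\Pi)P_1(z)\in AZ$ are global bi-Lipschitz coordinates, in which
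$$P_1=\Pi P_1(z')+u.$$
It therefore suffices to prove the claim for $\Pi P_1:Z^\perp\to(AZ)^\perp$, the case $(AZ)^\perp=\{0\}$ being trivial. This map has the same form as $P_1$. Its matrices at $0$ are surjective, because $\Pi B$ vanishes on $Z$ for every $B\in\mathcal J(0)$. In proving the claim we may thus assume $Z=\{0\}$.

Now every $z\ne0$ has $B_iz\neq0$ for some $i$. The matrices associated with $P_t$ at $z$ are of the form $A+\sum_i c_i(tw_i)^TB_i$, so they belong to $\mathcal J(0)$. By the first paragraph, $P_t$ is a Lipschitz submersion at every $z\ne0$.

Call $s,t\in[0,1]$ equivalent if $P_s=P_t\circ\varphi$ for a bi-Lipschitz homeomorphism $\varphi$ of $\mathbb R^m$. By Lemma 3.2(b) the equivalence classes are open, so there is only one. Hence $P_1=A\circ\varphi$. Since $A\in\mathcal J(0)$ is surjective, the claim follows.

Finally, let $\chi$ be a smooth cut-off function supported in the unit ball and equal to $1$ near $0$. The map $Q(z):=\chi(z/\sigma)(g(z)-Az)$ satisfies $\|Q\|_{\rm L}\to0$ as $\sigma\to0$. By Lemma 3.1, with $T$ the closed unit ball, $P_1+Q$ is a Lipschitz submersion for small $\sigma$. It coincides with $P$ near $0$. □

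To round off the corners we use the Chen-Harker-Kanzow-Smale function, which was applied to equilibrium constraints in [6]:
$$\Phi_i(y,s):=y_{1,i}+y_{2,i}-\sqrt{(y_{1,i}-y_{2,i})^2+4s^2},\qquad i=1,\dots,k.$$
For $G\in C^1(\Omega,\mathbb R^{2k})$ and $\mu\in C^1(\Omega,\mathbb R)$ put
$$M[G,\mu]:=\{x\in\Omega\mid\Phi(G(x),\mu(x))=0\}.$$
Note that $M[G,0]=M[G]$.

**Proposition 3.1 (Rounding the corners)** Let MFC hold at every point of $M[F]$, and let $\eta>0$. If $(G-F,\mu)$ is strongly small, there is a locally bi-Lipschitz homeomorphism $\Theta$ of $\Omega$ with $\Theta(M[G,\mu])=M[F]$ and $\varrho(x,\Theta(x))\le\eta$ for all $x$.

**Proof.** On $U:=\Omega\times\mathbb R^{2k+1}$ define
$$\Psi(x,p):=\Phi\big((F(x),0)+p\big),\qquad P(x,p):=(\Psi(x,p),\,p).$$
In the $C^1$-coordinates $(x,y,s)=(x,(F(x),0)+p)$ we have $P=(\Phi(y,s),\,y-F(x),\,s)$. This is a map of the form treated in Lemma 3.3.

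Let $x\in M[F]$ and $y=F(x)$. The first $k$ rows of a matrix in $\mathcal J(x,y,0)$ are
$$(1-w_i)\,dy_{1,i}+(1+w_i)\,dy_{2,i}-2w_i'\,ds.$$
Here $|w_i|\le1$, and $w_i=\operatorname{sign}(y_{1,i}-y_{2,i})$ whenever $y_{1,i}\ne y_{2,i}$. Consider a vanishing linear combination of all rows, with coefficients $\alpha\in\mathbb R^k$ for the first $k$. The vector $\lambda$ given by
$$\lambda_{1,i}=\alpha_i(1-w_i),\qquad\lambda_{2,i}=\alpha_i(1+w_i) \tag{3}$$
lies in $N(y)$. The $y$-columns show that the rows of $y-F(x)$ have the coefficients $-\lambda$. The $x$-columns then give $\lambda^TDF(x)=0$. By MFC, $\lambda=0$, so all coefficients vanish. Lemma 3.3 shows that $P$ is a Lipschitz submersion along $M[F]\times\{0\}$.

Choose a smooth $\zeta:U\to[0,1]$ that equals $1$ near $M[F]\times\{0\}$ and whose support consists of submersion points with $\|p\|\le1$. Put
$$u:=(G-F,\mu),\qquad Q(x,p):=(0,\,-\zeta(x,p)u(x)).$$
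The projection $\operatorname{supp}\zeta\to\Omega$ is proper, so $Q$ is strongly small if $u$ is. Lemma 3.2(a) gives $\varphi$ with $P\circ\varphi=P+Q$. In other words, $\Psi\circ\varphi=\Psi$, and the $p$-component of $\varphi(x,p)$ is $p-\zeta(x,p)u(x)$.

For strongly small $u$, the map $p\mapsto\zeta(x,p)u(x)$ is a contraction. Its fixed point $v(x)$ is $C^1$ in $x$ and satisfies $\|v(x)\|\le\|u(x)\|$. Thus $\varphi$ maps the graph of $v$ onto $\Omega\times\{0\}$. The formula $\varphi(x,v(x))=(\Theta(x),0)$ defines a locally bi-Lipschitz homeomorphism $\Theta$ of $\Omega$ with
$$\Psi(\Theta(x),0)=\Psi(x,v(x)).$$
A suitable displacement bound in Lemma 3.2(a) ensures $\varrho(x,\Theta(x))\le\eta$.

The closure of $\{\Psi=0,\ \zeta\ne1\}$ does not meet $\Omega\times\{0\}$. So for strongly small $u$, the conditions $\Psi(x,p)=0$ and $\|p\|\le\|u(x)\|$ imply $\zeta(x,p)=1$. Consequently, each of the equations $\Psi(x,v(x))=0$ and $\Psi(x,u(x))=0$ forces $v(x)=u(x)$, and the two are equivalent. The first says that $\Theta(x)\in M[F]$, and the second that $x\in M[G,\mu]$. □

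**Theorem 3.1 (Stability up to the margin)** Let $F,H\in C^1(\Omega,\mathbb R^{2k})$, where $\Omega$ carries a complete Riemannian metric. Suppose that MFC holds at every point of $M[F]$ and that, for some $\theta\in[0,1)$,
$$|H|_x\le\theta\,\Delta_F(x)\quad\text{for all }x\in\Omega.$$
Then for every $\eta>0$ there is a locally bi-Lipschitz homeomorphism $\Theta$ of $\Omega$ such that $\Theta(M[F])=M[F+H]$ and
$$\varrho(x,\Theta(x))\le-\log(1-\theta)+\eta\quad\text{for all }x\in\Omega.$$

**Proof.** Put $F^t:=F+tH$. By Proposition 2.1,
$$\Delta_{F^t}\ge(1-t\theta)\Delta_F>0,\qquad t\in[0,1]. \tag{4}$$
In particular, Proposition 3.1 applies to both $F$ and $F+H$.

*Step 1: reduction to smooth data.* Fix $\theta'\in(\theta,1)$. Make $F$ and $H$ smooth by strongly small changes. Since $\Delta_F$ is positive and continuous, the hypotheses persist with $\theta'$ in place of $\theta$. Proposition 3.1 with $\mu=0$ identifies the old and new feasible sets with arbitrarily small displacement. As $\theta'$ may be arbitrarily close to $\theta$, we can assume that $F$ and $H$ are smooth.

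*Step 2: the speed estimate.* For a smooth $\mu>0$ put
$$E(x,t):=\Phi(F^t(x),\mu(x)),\qquad Z:=\{(x,t)\in\Omega\times[0,1]\mid E(x,t)=0\},$$
and $\omega(t):=\theta/(1-t\theta)+\eta$. The map $E$ is smooth. We claim that, for strongly small $\mu$,
$$|\alpha^T\partial_tE(x,t)|<\omega(t)\,\|\alpha^TD_xE(x,t)\|_x\quad\text{for all }(x,t)\in Z,\ \alpha\in\mathbb R^k\setminus\{0\}. \tag{5}$$

Let $\|\alpha\|=1$ and $y=F^t(x)$. Define $\lambda$ by (3) with
$$w_i=\frac{y_{1,i}-y_{2,i}}{\sqrt{(y_{1,i}-y_{2,i})^2+4\mu(x)^2}}.$$
Then $\sqrt2\le\|\lambda\|\le2$ and $|\partial_s\Phi_i|\le2$. Moreover,
$$\alpha^T\partial_tE=\lambda^TH(x),\qquad \alpha^TD_xE=\lambda^TDF^t(x)+(\alpha^T\partial_s\Phi)\,D\mu(x).$$

It suffices to prove (5) for $x$ in a given compact set whenever $\mu(x)+\|D\mu(x)\|$ is small enough. If this were false, there would be a sequence of violations along which $\mu(x)$ and $D\mu(x)$ tend to zero while $x$, $t$ and $\lambda$ converge.

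In the limit we have $y=F^t(x)\in K$ and $\lambda\ne0$. We also have $\lambda\in N(y)$. Indeed, $\lambda_{1,i}\lambda_{2,i}\ge0$ by (3). Further, $y_{1,i}>0$ forces $w_i\to1$, and $y_{2,i}>0$ forces $w_i\to-1$. The limit of the violated inequality, together with (4), gives
$$\theta\Delta_F(x)\|\lambda\|\ \ge\ |\lambda^TH(x)|\ \ge\ \omega(t)\|\lambda^TDF^t(x)\|_x\ \ge\ \omega(t)(1-t\theta)\Delta_F(x)\|\lambda\|.$$
This contradicts $\omega(t)(1-t\theta)>\theta$, and (5) is proved.

Fix a smooth $\mu>0$ for which (5) holds and for which Proposition 3.1 applies, with displacement $\eta$, to both $M[F,\mu]$ and $M[F+H,\mu]$.

*Step 3: the flow.* By (5), $D_xE$ is surjective on $Z$. At $(x,t)\in Z$, let $v$ be the solution of
$$D_xE\,v=-\partial_tE \tag{6}$$
with least norm $\|v\|_x$. With respect to the scalar product at $x$, it represents a row vector $\alpha^TD_xE$. Hence
$$\|v\|_x=\|\alpha^TD_xE\|_x,\qquad \|v\|_x^2=-\alpha^T\partial_tE.$$
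By (5), $\|v\|_x<\omega(t)$.

By surjectivity, $v$ extends to a smooth solution of (6) near $(x,t)$, and the strict bound persists nearby. Glue these local fields and the zero field on the complement of $Z$ by a partition of unity. We obtain a smooth field $v(x,t)$ on $\Omega\times[0,1]$ that satisfies (6) on $Z$ and $\|v(x,t)\|_x<\omega(t)$ everywhere.

Its trajectories have length at most
$$\int_0^1\omega(t)\,dt=-\log(1-\theta)+\eta.$$
By completeness they exist on all of $[0,1]$, forwards and backwards. By (6), the field $(v,1)$ is tangent to the closed submanifold $Z$. So the time-one map is a diffeomorphism of $\Omega$ that carries $M[F,\mu]$ onto $M[F+H,\mu]$.

Composing it with the two identifications from Proposition 3.1 gives the assertion with $3\eta$ in place of $\eta$. □

## 4 Necessity part

We now show that the topology can change as soon as the margin is exceeded. The last part of the next proof follows the idea of the equivariant Morse lemma in [12].

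**Lemma 4.1 (Singular points from the failure of MFC)** Let $F$ be smooth, and let MFC fail at $x_0\in M[F]$. Then there is a smooth $H$, supported in any prescribed neighborhood of $x_0$ and arbitrarily small in any prescribed $C^r$-norm, such that $x_0\in M[F+H]$ and the following holds.

(a) If $n>k$, no neighborhood of $x_0$ in $M[F+H]$ is homeomorphic to $\mathbb R^{n-k}$.

(b) If $n=k$, a further perturbation of the same kind removes $x_0$ from the feasible set and leaves the rest of it unchanged.

**Proof.** All modifications below are multiplied by a cut-off function equal to $1$ near $x_0$.

Among the unit vectors $\lambda\in N(F(x_0))$ with $\lambda^TDF(x_0)=0$, choose one for which
$$\beta:=\{i\mid\lambda_{1,i}\lambda_{2,i}>0\}$$
has the fewest elements. Choose a set $J\supset\operatorname{supp}\lambda$ of active indices that contains both indices of each pair $i\in\beta$ and exactly one index of every other pair. Then $|J|=k+|\beta|$. Add small positive constants to the components of $F$ outside $J$. Near $x_0$, the feasible set is now given by $F_J(x)\in L^\beta\times\{0\}$.

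We next arrange that the range of $DF_J(x_0)$ equals $\lambda^\perp\subset\mathbb R^J$. If $\beta=\emptyset$, then $\dim\lambda^\perp=k-1<n$, and it suffices to add a small linear function of $x-x_0$ with values in $\lambda^\perp$.

If $\beta\ne\emptyset$, the equality already holds. Otherwise the space $\Lambda:=\{\nu\in\mathbb R^J\mid\nu^TDF_J(x_0)=0\}$ has dimension at least two, so $\Lambda\setminus\{0\}$ is connected. Its open subset
$$\{\nu\in\Lambda\mid\nu_{j,i}\lambda_{j,i}>0\ \text{ for } j=1,2,\ i\in\beta\}$$
contains $\lambda$ but not $-\lambda$, and hence has a boundary point $\nu\neq0$. Extended by zero, $\nu$ is a multiplier for the original $F$ with a smaller set $\beta$. This is a contradiction.

Let $w(x)$ be the orthogonal projection of $x-x_0$ onto $\ker DF_J(x_0)$, a space of dimension $n+1-k-|\beta|$. The map
$$(x,s)\mapsto(u,w)=(F_J(x)+s\lambda,\ w(x))$$
is a local diffeomorphism at $(x_0,0)$. Regard $s$ as a function of $(u,w)$. Its differential at the origin is $\lambda^Tdu$, and the feasible set corresponds to
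$$\{(u,w)\mid u\in L^\beta\times\{0\},\ s(u,w)=0\}.$$

Replacing $F_J$ by $F_J-\tau\|w\|^2\lambda$ replaces $s$ by $s+\tau\|w\|^2$. So we may assume that $D_w^2s(0,0)$ is nonsingular. The Morse lemma with parameters gives coordinates $(u,\tilde w)$ in which
$$s=s_0(u)+\sum_l\pm\tilde w_l^2,\qquad s_0(0)=0,\quad Ds_0(0)=\lambda^T.$$

On $\mathbb R^{2|\beta|}\times\{0\}$ write $s_0(u)=\sum_{i\in\beta}\sum_ju_{j,i}h_{j,i}(u)$, with smooth $h_{j,i}$ and $h_{j,i}(0)=\lambda_{j,i}\ne0$. The local diffeomorphism $\tilde u_{j,i}:=u_{j,i}|h_{j,i}(u)|$ preserves signs, and hence preserves $L^\beta$. Since $\lambda_{1,i}$ and $\lambda_{2,i}$ have the same sign,
$$s_0=\sum_{i\in\beta}\pm(\tilde u_{1,i}+\tilde u_{2,i}).$$
Parametrize $L$ by $t\mapsto(\max\{t,0\}^2,\min\{t,0\}^2)$. On $\{u\in L^\beta\times\{0\}\}$, the function $s$ then becomes a nondegenerate quadratic form in $n-k+1$ variables. The feasible set is locally its zero set.

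(a) This zero set is either a point or a cone over a product of two spheres. In the second case, its local homology at the vertex has total rank $3$, whereas that of a manifold has total rank $1$. In neither case is it a manifold of dimension $n-k\ge1$ at the vertex.

(b) Here $s=\pm t^2$, say $s=t^2$. Replace $F_J$ by $F_J-\tau\chi\lambda$, where $\tau>0$ is small and $\chi\ge0$ is a cut-off function with small support and $\chi(x_0)=1$. A feasible point $x$ in the coordinate neighborhood would satisfy $t^2=-\tau\chi(x)$. This forces both $\chi(x)=0$ and $x=x_0$, which is impossible. For $s=-t^2$, take $\tau<0$. □

**Lemma 4.2** Let $F$ and $b:\Omega\to(0,\infty)$ be smooth. For almost every $c\in\mathbb R^{2k}$, the set $M[F+bc]$ is empty or a topological manifold of dimension $n-k$.

**Proof.** By Sard's theorem, for almost every $c$ and all $J$, the vector $-c_J$ is a regular value of $F_J/b$. At a feasible point with active set $J$, the matrix $D(F+bc)_J=b\,D(F_J/b)$ is then surjective. So the active functions are part of a coordinate system. Locally the feasible set is $L^q\times\mathbb R^{n-k-q}$ with $q=|J|-k$. □

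A *weight* is a function $a:\Omega\to(0,\infty)$ with $|\log a(x)-\log a(x')|\le\varrho(x,x')$ for all $x,x'$. The basic case is $a\equiv1$.

**Theorem 4.1 (Exact radius of stability)** Let $F\in C^1(\Omega,\mathbb R^{2k})$, where $\Omega$ carries a complete Riemannian metric, and let $a$ be a weight. Put
$$\|H\|_a:=\sup_{x\in\Omega}\frac{|H|_x}{a(x)},\qquad\delta:=\inf_{x\in\Omega}\frac{\Delta_F(x)}{a(x)}.$$

(i) If $\|H\|_a<\delta$, the conclusion of Theorem 3.1 holds with $\theta=\|H\|_a/\delta$.

(ii) Let $n>k$, or let $M[F]$ be finite. Then for every $\varepsilon>\delta$ there is $H\in C^1(\Omega,\mathbb R^{2k})$ with $\|H\|_a<\varepsilon$ such that $M[F+H]$ is not homeomorphic to $M[F]$.

**Proof.** Part (i) follows from Proposition 2.1 and Theorem 3.1.

For (ii), suppose that all sets $M[F+H]$ with $\|H\|_a<\varepsilon$ are homeomorphic. By Proposition 2.1, we may replace $F$ by a smooth approximation and $\varepsilon$ by a slightly smaller number, keeping $\varepsilon>\delta$. Choose $x_0\in\Omega$, $y\in K$ and a unit vector $\lambda\in N(y)$ with
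$$\|F(x_0)-y\|<\varepsilon a(x_0),\qquad\|\lambda^TDF(x_0)\|_{x_0}<\varepsilon a(x_0).$$

The weight is locally Lipschitz, with $\|Da\|_x\le a$ almost everywhere. For every $\sigma\in(0,1)$, mollification and a partition of unity give a smooth $b$ with $|b-a|\le\sigma a$ and $\|Db\|_x\le(1+\sigma)a$. Fix $\sigma$ so small that
$$H_0(x):=\frac{b(x)}{b(x_0)}\,(y-F(x_0))$$
satisfies $\|H_0\|_a<\varepsilon$. Put $B_0:=DH_0(x_0)$ and $B_1:=-\lambda\lambda^TDF(x_0)$. Both have $\|\cdot\|_{x_0}$-norm less than $\varepsilon a(x_0)$.

For small $\tau>0$, take a smooth $\chi:\Omega\to[0,1]$ that equals $1$ near $x_0$, vanishes for $\|x-x_0\|\ge\tau$, and satisfies $\|x-x_0\|\,\|D\chi(x)\|\le\tau$. A slowly varying function of $\log\|x-x_0\|$ has these properties. Put
$$H_1(x):=H_0(x)+\chi(x)(B_1-B_0)(x-x_0).$$
As $\tau\to0$, we have uniformly on $\operatorname{supp}\chi$
$$H_1=H_0+o(1),\qquad DH_1=(1-\chi)B_0+\chi B_1+o(1).$$
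Hence $\|H_1\|_a<\varepsilon$ for small $\tau$. By construction, $(F+H_1)(x_0)=y$ and $\lambda^TD(F+H_1)(x_0)=0$. So Lemma 4.1 applies to $F+H_1$.

If $n>k$, we obtain a perturbation of norm less than $\varepsilon$ whose feasible set has a point at which it is not an $(n-k)$-manifold. Lemma 4.2 with small $c$ gives another one whose feasible set has no such point. If $n=k$, Lemma 4.1(b) gives two finite feasible sets of different cardinalities. Both cases contradict our assumption. □

**Remark 4.1 (The norm used in [11])** On $\Omega=\mathbb R^n$, the neighborhoods in [11] are defined by $\|H\|_*:=\sum_{j,i}\sup(|H_{j,i}|+\|DH_{j,i}\|)$. If $n>k$ or $M[F]$ is finite, the exact radius in this norm is
$$\delta_*=\inf\big\{\|F(x)-y\|_1+\|\lambda^TDF(x)\|\ \big|\ x\in\mathbb R^n,\ y\in K,\ \lambda\in N(y),\ \|\lambda\|_\infty=1\big\}.$$
Indeed, $\|H\|_*<\delta_*$ implies $\Delta_{F+tH}\ge(\delta_*-\|H\|_*)/(2\sqrt{2k})$ for all $t\in[0,1]$. So finitely many applications of Theorem 3.1 lead from $F$ to $F+H$. For the converse, repeat the proof of (ii) with $b\equiv1$ and $B_1=-\lambda_{j,i}e_{j,i}\lambda^TDF(x_0)$, where $|\lambda_{j,i}|=1$ and $e_{j,i}$ is the corresponding unit vector.

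## 5 Local stability without constraint qualification

To treat points at which MFC fails, we remove them and choose a metric in which they lie at infinite distance. For a closed set $\Sigma\subset\mathbb R^n$ put
$$d(x):=\min\{1,\operatorname{dist}(x,\Sigma)\},$$
with $d\equiv1$ if $\Sigma=\emptyset$. The metric $\|v\|/d(x)$ on $\mathbb R^n\setminus\Sigma$ is complete, because the length of a curve bounds both its Euclidean length and the variation of $\log d$.

**Lemma 5.1** Let $V$ be open, and let the metric on $V\setminus\Sigma$ satisfy $\|v\|_x\ge\|v\|/d(x)$. Then every homeomorphism $\Theta$ of $V\setminus\Sigma$ with $\sup_x\varrho(x,\Theta(x))=:C<\infty$ extends by the identity to a homeomorphism of $V$.

**Proof.** A curve of Euclidean length $\ell$ starting at $x$ has length at least $\int_0^\ell(d(x)+s)^{-1}ds$. Hence $\|\Theta^{\pm1}(x)-x\|\le(e^C-1)\,d(x)$. This gives continuity of both extensions at the points of $\Sigma\cap V$. □

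We recall three classical results.

- *Curve selection* [15]. If $z_0$ lies in the closure of a semianalytic set $S$, there is an analytic curve $z$ with $z(0)=z_0$ and $z(t)\in S$ for small $t>0$.
- *Łojasiewicz inequality* [2, Theorem 6.4]. Let $g,h\ge0$ be continuous subanalytic functions on a compact subanalytic set, with $g^{-1}(0)\subset h^{-1}(0)$. Then $g\ge c\,h^\ell$ for some $c,\ell>0$.
- *Hoffman's bound* [10]. Let $F$ be affine and let $S$ be a convex polyhedron with $F^{-1}(S)\ne\emptyset$. Then $\operatorname{dist}(F(x),S)\ge c\operatorname{dist}(x,F^{-1}(S))$ for some $c>0$ and all $x$.

**Theorem 5.1 (Local stability of finite order)** Let $F\in C^1(\mathbb R^n,\mathbb R^{2k})$ and $\bar x\in M[F]$. Let $\Sigma$ be the closed set of feasible points at which MFC fails. Assume that $F$ is real analytic near $\bar x$, or that $\bar x\notin\Sigma$.

Then for every sufficiently small open ball $V$ centered at $\bar x$ there are $r\ge1$ and $\varepsilon>0$ with the following property. If $H\in C^1(\mathbb R^n,\mathbb R^{2k})$ satisfies
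$$\max\{\|H(x)\|,\ d(x)\|DH(x)\|\}\le\varepsilon\,d(x)^r\quad\text{for all }x\in V, \tag{7}$$
then a homeomorphism of $V$ that fixes $\Sigma\cap V$ pointwise maps $M[F]\cap V$ onto $M[F+H]\cap V$. For affine $F$ one can take $r=1$.

If $\bar x\notin\Sigma$, then $d$ is bounded below on a small ball, and every $C^1$-small $H$ satisfies (7). This gives local stability in the sense of Definition 1.1. Since SMFC implies MFC, it includes [11, Theorem 3.2].

**Proof.** Let $\bar x=0$, and let $R$ be the radius of $V$. If $V\subset\Sigma$, then $H=0$ on $V$ and there is nothing to prove.

*Step 1: no radial multipliers.* We claim that, for small $R$,
$$x\in M[F],\ \ \|x\|\le R,\ \ \lambda\in N(F(x)),\ \ \lambda^TDF(x)\in\mathbb R\,x^T\quad\Longrightarrow\quad\lambda^TDF(x)=0. \tag{8}$$
Otherwise there are violating pairs $(x_l,\lambda_l)\to(0,\bar\lambda)$ with $x_l\ne0$ and $\|\lambda_l\|=1$. Note that $\bar\lambda\in N(F(0))$.

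Suppose that $0\notin\Sigma$. For large $l$, every index active at $x_l$ is active at $0$, so $\lambda_l^TF(x_l)=\lambda_l^TF(0)=0$. Therefore
$$\|\lambda_l^TDF(x_l)\|\,\|x_l\|=|\lambda_l^TDF(x_l)x_l|=o(\|x_l\|).$$
It follows that $\bar\lambda^TDF(0)=0$, contrary to MFC.

Suppose that $F$ is analytic. The violating pairs form a semianalytic set, so there is an analytic curve $(x(t),\lambda(t))$ with $x(0)=0$ that consists of such pairs for $t>0$. If $\lambda_{j,i}(t)\ne0$ for some $t>0$, the nonnegative function $F_{j,i}\circ x$ vanishes at $t$, and so does its derivative. Hence $\lambda^TDF(x)\dot x=0$, which gives $x^T\dot x=0$. Thus $\|x(t)\|$ is constant, a contradiction.

*Step 2: a lower bound.* For $x\in\overline V$, $y\in K$ and unit vectors $\lambda\in N(y)$, put
$$\pi(x):=I-\frac{xx^T}{\max\{\|x\|^2,R^2/4\}},\qquad\psi(x,y,\lambda):=\max\{\|F(x)-y\|,\ \|\lambda^TDF(x)\pi(x)\|\}.$$
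By (8), $\psi=0$ implies $y=F(x)$ and $\lambda^TDF(x)=0$, and hence $x\in\Sigma$. The set $\{\psi\le1\}$ is compact. We claim that
$$\psi(x,y,\lambda)\ge c\,d(x)^\ell\quad\text{for some }c>0,\ \ell\ge0.$$

If $0\notin\Sigma$, take $R$ so small that $\overline V\cap\Sigma=\emptyset$. Compactness then gives the claim with $\ell=0$.

If $0\in\Sigma$, take $R$ so small that $F$ is analytic near the closed ball of radius $2R$. On $\overline V$, the function $d$ depends only on the part of $\Sigma$ in that ball. This part is the projection of a compact semianalytic set. So $d$ is subanalytic on $\overline V$, and the Łojasiewicz inequality on $\{\psi\le1\}$ gives the claim.

*Step 3: the metric.* Take a smooth radial function $g$ on $V$ that is constant for $\|x\|\le R/2$ and tends to infinity at $\partial V$. On $\Omega:=V\setminus\Sigma$ put
$$\|v\|_x:=\frac{\big(\|v\|^2+(Dg(x)v)^2\big)^{1/2}}{d(x)}.$$
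This metric is complete, since $g$ and $\log d$ stay bounded along curves of finite length. From $Dg(x)\pi(x)=0$ and $\|\pi(x)\|\le1$ we obtain, for every matrix $B$,
$$d(x)\|B\pi(x)\|\le\|B\|_x\le d(x)\|B\|.$$
Hence $\Delta_F\ge c\,d^{\ell+1}$ on $\Omega$, while (7) gives $|H|_x\le\varepsilon d(x)^r$.

Take $r=\ell+1$ and $\varepsilon=c/2$. Theorem 3.1 and Lemma 5.1 yield a homeomorphism of $V$. It matches the two feasible sets on $\Sigma\cap V$ as well, because $H$ vanishes there.

*Step 4: affine data.* Consider each piece $K_J\times N_J$ of (2) separately. If $\psi$ has no zero on this piece, it is bounded below there by a positive constant. If it has a zero, then $\lambda^TDF=0$ for some unit vector $\lambda\in N_J$, and $F^{-1}(K_J)$ is a nonempty subset of $\Sigma$. Hoffman's bound then gives $\|F(x)-y\|\ge c'd(x)$ for all $y\in K_J$.

Together, the two cases give $\Delta_F\ge c''d$ with $c''>0$. So Step 3 works with $r=1$. □

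When the perturbations are only required to vanish at one point, the admissible orders can be determined exactly. The necessity argument adapts the bump construction for smooth equations from [3, 13].

**Theorem 5.2 (Sufficiency of Taylor polynomials)** Let $r\ge1$ be an integer, let $F$ be of class $C^r$ near $0$, and let $0\in M[F]$. Call a $C^r$-map $G$ a *realization* if it has the same Taylor polynomial of degree $r$ at $0$ as $F$. The following are equivalent.

(a) There is $c>0$ such that, for all $x$ near $0$, all $y\in K$ and all unit vectors $\lambda\in N(y)$,
$$\|F(x)-y\|+\|x\|\,\|\lambda^TDF(x)\|\ge c\,\|x\|^r.$$

(b) For every realization $G$, a germ of a homeomorphism of $(\mathbb R^n,0)$ carries $M[F]$ onto $M[G]$.

(c) For every realization $G$, the germs of $M[F]$ and $M[G]$ at $0$ are homeomorphic.

**Proof.** (a) $\Rightarrow$ (b). Let $V$ be an open ball around $0$ of radius $R<1$ on which (a) holds. Put $\Sigma:=\{0\}\cup(\mathbb R^n\setminus V)$, and use the metric $\|v\|/d(x)$ on $V\setminus\{0\}$. By (a), $\Delta_F>0$ there. For $\|x\|\le R/2$ we have $d(x)=\|x\|$, and hence $\Delta_F(x)\ge c\|x\|^r/2$.

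Let $H:=\chi(\cdot/\sigma)(G-F)$, where $\chi$ is a cut-off function equal to $1$ near $0$. We have $G-F=o(\|x\|^r)$ and $D(G-F)=o(\|x\|^{r-1})$. So $|H|_x\le\Delta_F(x)/2$ for small $\sigma$. Now apply Theorem 3.1 and Lemma 5.1.

(b) $\Rightarrow$ (c) is immediate.

(c) $\Rightarrow$ (a). If (a) fails for $F$, it also fails for the Taylor polynomial $T$. So there are points $x_l\ne0$ with $\|x_{l+1}\|\le\|x_l\|/4$, points $y_l\in K$ and unit vectors $\lambda_l\in N(y_l)$ such that
$$\|T(x_l)-y_l\|+\|x_l\|\,\|\lambda_l^TDT(x_l)\|=o(\|x_l\|^r).$$
Take a smooth $\chi$ supported in the ball of radius $1/2$ and equal to $1$ near $0$. The maps
$$H_l(x):=\chi\Big(\frac{x-x_l}{\|x_l\|}\Big)\Big(y_l-T(x_l)-\lambda_l\lambda_l^TDT(x_l)(x-x_l)\Big)$$
have disjoint supports, and their derivatives of order $j\le r$ are $o(\|x_l\|^{r-j})$. For $T+H_l$, the point $x_l$ is feasible and violates MFC.

Add to $H_l$ a perturbation from Lemma 4.1, supported close to $x_l$ and of $C^r$-norm at most $\|x_l\|^{r+1}$. Then $G:=T+\sum_lH_l$ is a realization. All $x_l$ lie in $M[G]$, and for $n>k$ this set is not an $(n-k)$-manifold at any of them.

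By Lemma 4.2 on $\mathbb R^n\setminus\{0\}$, there is also a polynomial realization $G'=T+\|x\|^{2r}c'$ for which $M[G']\setminus\{0\}$ is empty or an $(n-k)$-manifold. For $n>k$, the germs of $M[G]$ and $M[G']$ are therefore not homeomorphic. For $n=k$, the set $M[G']\setminus\{0\}$ is discrete and semialgebraic, hence finite. So $0$ is isolated in $M[G']$ but not in $M[G]$. In both cases (c) fails. □

**Example 5.1 (3D, a cusp of order three)** With $A$ from Example 2.2, let $F(x)=A\,(x_3,\ x_1^2-x_2^3)^T$. The feasible set is a cusp. LICQ fails at all of its points, and MFC fails at $0$.

Since $A^{-1}(K)=\{0\}$, homogeneity gives $\|F(x)-y\|\ge c|x_3|$ for all $y\in K$. Near $0$, Example 2.2 gives
$$\|\lambda^TDF(x)\|\ge(\sqrt2-1)(x_1^2+x_2^2)$$
for all unit vectors $\lambda\in N(0)$. So (a) holds for $r=3$. It fails for $r=2$ along the $x_2$-axis, with $y=0$ and $\lambda$ selecting the row $(0,1)$ of $A$. □

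Two quantitative questions are not settled here. Our proof gives no bound on the local Lipschitz constants of the homeomorphism in Theorem 3.1, and it gives no explicit value of the order $r$ in Theorem 5.1 for nonlinear data at points of $\Sigma$.
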